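# When Does Selection Explain an Experiment? A Complexity Trichotomy for Interventional Twin Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai et al. (2025) model experiments on pre-selected subjects by an interventional twin graph, and learn causal structure from the independences and invariances that it implies. We determine how far a method can go beyond these constraints. For a fixed graph with unknown intervention targets, exactly one of three things happens, and a graphical criterion says which. In the first case, their Markov property and the factorization of the control distribution describe the model exactly. In the second, further constraints exist and linear programming checks all of them. In the third, deciding whether two probability tables fit the model is complete for the existential theory of the reals, and is also hard to approximate. The third case includes their three-variable pest-control example. It also arises with two variables, where we obtain the largest possible gap. Unless NP ⊆ BPP, no efficient test distinguishes data that selection explains exactly from data at total variation distance 0.99 from every explanation without a causal edge.

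## 1 Introduction

Subjects usually enter a study before they are treated. Dai et al. (2025) showed that this order matters, because an intervention can then create dependencies that look like new causal edges. Their twin graph predicts where such dependencies may appear, and their algorithm CDIS uses these predictions for discovery.

A graph that allows a dependence need not be able to produce the dependence that was observed. One would therefore like to add the missing constraints to their Markov property, and to build a discovery method that uses them all. We show exactly when the constraints can be checked efficiently. Earlier work is discussed in Appendix B.

**Contributions:** We explain what the Markov property misses (§2) and describe the distributions of a twin model exactly (§3.1). We classify all graphs by whether the Markov property is complete, can be completed efficiently, or cannot be completed efficiently (§3.2). We prove an optimal hardness gap for two variables (§3.3), and give a polynomial-time test for the tractable cases (§4). All proofs are in Appendix A.

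## 2 Motivation

### 2.1 Revisiting the Twin Model

Let $G$ be a DAG over variables $[D]$ and childless selection variables $S=(S_t)$. Let $I\subseteq[D]$ be the target of one experiment. With mutually independent noises $\epsilon_j,\eta_t$,

$$X_j^*=f_j(X^*_{\mathrm{pa}(j)},\epsilon_j),\qquad S_t=g_t(X^*_{\mathrm{pa}(S_t)},\eta_t),\qquad X_j=f'_j(X_{\mathrm{pa}(j)},\epsilon_j),$$

where $f'_j=f_j$ for $j\notin I$, and $\Pr(S=\mathbf 1)>0$. The control distribution $p$ is the law of $X^*$ given $S=\mathbf 1$. The experimental distribution $q$ is the law of $X$ given $S=\mathbf 1$. Mechanisms are arbitrary, and unselected subjects may take values that never occur in the study.

The twin graph is the DAG of these equations, with an indicator $\zeta\to X_j$ for each $j\in I$. For $j\notin\mathrm{de}(I)$, it identifies $X_j^*$ with $X_j$ and omits $\epsilon_j$. The *Markov property* (Dai et al., Theorem 1) has two parts.

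- A d-separation among the $X_j$, given also $S$ and $\zeta$, implies conditional independence in $q$. The graph for $I=\varnothing$ does the same for $p$.
- If $X_Z$ and $S$ d-separate $\zeta$ from $X_V$, then $p(x_V\mid x_Z)=q(x_V\mid x_Z)$ wherever both are defined.

Let $\mathcal P(G,I)$ be the set of finitely supported pairs $(p,q)$ that these equations generate. For fixed $(G,I)$, the problem $\mathrm{FIT}(G,I)$ asks whether two rational probability tables, listed entry by entry, form a pair in $\mathcal P(G,I)$. We measure misfit by

$$\operatorname{dist}(p,q)=\inf_{(p',q')\in\mathcal P(G,I)}\big[\mathrm{TV}(p,p')+\mathrm{TV}(q,q')\big].$$

### 2.2 How the Markov Property Falls Short

We use the two running graphs of Dai et al.

**Example 1.** Take the clinical graph $1\to S\leftarrow 2$ with $I=\{1\}$. Let $X_1,X_2$ be uniform bits that are independent under $p$ and agree with probability $3/4$ under $q$. The Markov property holds. Yet no model generates this pair, because the treatment must act on $X_1$ without access to $X_2$.

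**Example 2.** Take the pest-control graph $1\to2\to3\to S$. Suppose that $X_2^*$ is uniform on $\mathbb Z_r$ among the selected subjects. Selection can make $\epsilon_3$ carry a copy of $X_2^*$. If the experiment sets $X_2=X_2^*+k$, the mechanism of $X_3$ can recover $k$, although $X_2$ is independent of $k$. Thus $(X_1,X_3)$ can follow any mixture of $r$ product distributions while being independent of $X_2$. Recognizing such mixtures is the nonnegative rank problem.

### 2.3 Why It Falls Short

Under selection, a mechanism can use the pre-intervention values of its own variable and of its parents. An experiment is therefore a protocol in which each affected variable acts on partial information. We will see that such protocols can be described linearly when, within each connected group, later variables know everything that earlier ones knew. Otherwise they encode hard problems.

## 3 The Distributions of a Twin Model

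Define

$$A=\mathrm{an}(S)\cap[D],\qquad B=[D]\setminus A,\qquad R=A\cap\mathrm{de}(I),\qquad O=A\setminus R.$$

Write $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. The *scopes* are the sets $\mathrm{fa}(j)$ for $j\in A$ and the sets $\mathrm{pa}(S_t)$.

Call $I$ *closed* if $R\subseteq I$. Closed targets are the relevant ones when targets are unknown. By Lemmas 4–6 of Dai et al., independence and invariance tests cannot distinguish $I$ from its closure $I\cup R$. The model of the closure contains the model of every target with that closure.

### 3.1 An Exact Description

**Definition 1 (Kernel system).** A kernel system $K$ has one stochastic kernel $K_j(x_j\mid x_{\mathrm{pa}(j)},y_{\mathrm{fa}(j)})$ for each $j\in R$. It acts on distributions over $A$ by

$$(Kp_A)(x_A)=\sum_{y_A:\,y_O=x_O}p(y_A)\prod_{j\in R}K_j(x_j\mid x_{\mathrm{pa}(j)},y_{\mathrm{fa}(j)}).$$

**Lemma 1 (Which pairs can be generated?).** Every $(p,q)\in\mathcal P(G,I)$ satisfies the following.

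- **(N1)** $p_A$ is a product of nonnegative functions of the scopes.
- **(N2)** There are kernels with $p=p_A\prod_{b\in B}P_b(x_b\mid x_{\mathrm{pa}(b)})$ and $q=q_A\prod_{b\in B}Q_b(x_b\mid x_{\mathrm{pa}(b)})$, where $P_b=Q_b$ for $b\notin I$.
- **(N3)** $q_A=Kp_A$ for some kernel system $K$.

The converse holds if $I$ is closed. It also holds for arbitrary $I$ if each $X_j$, $j\in R$, has disjoint supports under $p$ and $q$.

### 3.2 Graphical Criteria for Testability

Let $U$ be the undirected graph on $A$ that joins vertices sharing a scope. A *block* is a connected component $C$ of $U[R]$. Let $N(C)\subseteq O$ be the set of its neighbors in $U$.

**Definition 2 (Perfect and full recall).**

- A *blind pair* consists of $i,j\in R$ that are nonadjacent in $G$ and share a child in $A\cup S$.
- A *blind triple* is a path $h\to i\to j$ or $h\leftarrow i\to j$ within $A$, where $i\in R$ and $h,j$ are nonadjacent in $G$.
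- $(G,I)$ has *perfect recall* if it has no blind pair and no blind triple.
- $(G,I)$ has *full recall* if each vertex of each block $C$ is adjacent in $G$ to all other vertices of $C\cup N(C)$.

Full recall implies perfect recall, because the nonadjacent vertices of a blind pair or triple lie in some $C\cup N(C)$, with at least one in $C$.

Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible to solving polynomial equations and inequalities over the reals.

**Theorem 1 (Trichotomy).** Fix $G$ and a closed target $I$.

1. The Markov property and (N1) characterize $\mathcal P(G,I)$ if and only if $(G,I)$ has full recall.
2. If $(G,I)$ has perfect recall, then $\mathrm{FIT}(G,I)$ is in P.
3. Otherwise, $\mathrm{FIT}(G,I)$ is $\exists\mathbb R$-complete. Moreover, unless NP ⊆ BPP, no randomized polynomial-time algorithm distinguishes pairs in $\mathcal P(G,I)$ from pairs with $\operatorname{dist}\ge\kappa_0$. Here $\kappa_0>0$ is an absolute constant.

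Both lower bounds in part 3 also hold when $I$ is not closed.

The Markov property and (N1) are necessary conditions that can be checked in polynomial time. The lower bounds therefore persist on inputs that satisfy both.

**Example 3.** The two running graphs exhibit all three cases.

| Graph | Target | Structure | Checking the model |
|---|---|---|---|
| $1\to2\to3\to S$ | $\{3\}$ | full recall | Markov property and (N1) |
| $1\to S\leftarrow2$ | $\{1\}$ | perfect recall only | linear program |
| $1\to S\leftarrow2$ | $\{1,2\}$ | blind pair | $\exists\mathbb R$-complete |
| $1\to2\to3\to S$ | $\{1\}$ or $\{2\}$ | blind triple | $\exists\mathbb R$-hard |

### 3.3 The Largest Possible Gap

Let $G_2$ be $1\to S\leftarrow2$, with target $\{1,2\}$. Every pair has $\operatorname{dist}\le1$, since $(p,p)$ belongs to the model.

**Theorem 2 (Optimal gap for two variables).** Fix $\kappa>0$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm distinguishes pairs in $\mathcal P(G_2,\{1,2\})$ from pairs with $\operatorname{dist}\ge1-\kappa$. This bound and $\exists\mathbb R$-completeness both hold for strictly positive tables that are faithful to the twin graph.

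Say that $(p,q)$ *forces a causal link* if every two-variable model generating it has an edge between 1 and 2.

**Corollary 1 (Can discovery use all the evidence?).** Deciding that no causal link is forced is $\exists\mathbb R$-complete, even for positive data that are faithful to some twin graph.

For alphabets of size $\ell$ and fixed $0<\kappa\le1/2$, $O(\ell^2)$ samples suffice to distinguish edge-free data from data at distance at least $1-\kappa$ from all edge-free models. No test running in time polynomial in $\ell$ does so, unless NP ⊆ BPP.

**Corollary 2 (Binary variables).** Suppose that $G$ is part of the input and all $D$ variables are binary. Unless NP ⊆ BPP, no randomized algorithm running in time $2^{O(D)}$ distinguishes exact fit from $\operatorname{dist}\ge1-\kappa$.

The timing of selection is responsible for this hardness. If selection in $G_2$ came after the intervention, positive tables would fit exactly when the matrix of ratios $q(x_1,x_2)/p(x_1,x_2)$ has rank one.

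## 4 Algorithm: Testing a Twin Model under Perfect Recall

**Lemma 2 (Blocks are nested).** Under perfect recall, each block can be ordered $c_1,\dots,c_m$ so that $\mathrm{fa}(c_s)\subseteq\mathrm{pa}(c_{s+1})$ for all $s<m$.

This nesting turns products of kernels into linear variables. For closed $I$, the test accepts when all three steps succeed.

**Step 1. Check the factorizations.** Verify (N1) and (N2), as described in Appendix A.2.

**Step 2. Separate the blocks.** Verify that $q_O=p_O$ and $q(x_R\mid x_O)=\prod_C q(x_C\mid x_O)$.

**Step 3. Solve one linear program per block.** With $\rho_0=1$, find nonnegative numbers $\rho_s(x_{c_1},\dots,x_{c_s};y_{\mathrm{fa}(c_s)})$ such that

$$\sum_{x_{c_s}}\rho_s=\rho_{s-1},\qquad q(x_C\mid y_O)=\sum_{y_C}p(y_C\mid y_O)\,\rho_m(x_C;y_{\mathrm{fa}(c_m)}).$$

The last equation is imposed whenever $p(y_O)>0$. Correctness of this test gives part 2 of Theorem 1.

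## 5 Conclusion and Limitations

With unknown targets, perfect recall marks the boundary between twin models that can be tested exactly and efficiently and those that cannot, under standard complexity assumptions. Full recall marks the models for which the Markov property and (N1) already say everything.

We treat one experiment and finitely supported distributions. The hard instances use growing alphabets or many binary variables, and their selection probability tends to zero. We do not classify known, non-closed targets with perfect recall. We also do not know the best gap for blind triples. The completeness conjecture of Dai et al. for CDIS concerns Markov equivalence, and is a separate question from the distributional one answered here.

## A Proofs of Main Results

The *nonnegative rank* $\operatorname{rk}_+Q$ is the least number of nonnegative rank-one matrices that sum to $Q$. Besides standard facts on d-separation, concentration and linear programming, we use these results.

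- **(F1)** Deciding whether $\operatorname{rk}_+Q\le r$ for a rational matrix $Q$ is $\exists\mathbb R$-complete (Shitov, 2016, Theorem 2).
- **(F2)** There are constants $\Delta_0$ and $\gamma>0$ with the following property. Given $k$ and an $n$-vertex graph of maximum degree at most $\Delta_0$, it is NP-hard to distinguish vertex cover number at most $k$ from at least $k+\gamma n$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).
- **(F3)** For some $\gamma_1>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma_1$ fraction of the edges monochromatic (Feige et al., 2002).
- **(F4)** If a two-prover one-round game has value at most $1-g$, its $T$-fold parallel repetition has value at most $e^{-cT}$. Here $c>0$ depends only on $g$ and the sizes of the answer sets (Raz, 1998).
- **(F5)** Given positive integers, one can find in polynomial time pairwise coprime integers greater than 1, and express each input as a product of their powers (Bach et al., 1993).

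### A.1 Proof of Lemma 1

**Necessity.** The event $\{X_A^*=y_A,\ S=\mathbf 1\}$ is the intersection of the events $f_j(y_{\mathrm{pa}(j)},\epsilon_j)=y_j$ for $j\in A$ and the events $g_t(y_{\mathrm{pa}(S_t)},\eta_t)=1$. Each involves a different noise. This gives (N1), and shows that the noises remain independent given the event.

The conditional law of $\epsilon_j$ depends only on $y_{\mathrm{fa}(j)}$. Let $K_j$ be the law of $f'_j(x_{\mathrm{pa}(j)},\epsilon_j)$ under this conditional law. Since $X_O=X_O^*$, we obtain (N3).

The noises of $B$ are independent of $(X_A^*,X_A,S)$, which gives (N2). In all these kernels, outputs outside the finite alphabets can be redirected to a fixed letter, because they occur with probability zero among selected subjects.

**Sufficiency.** Scale the factors $\psi_j,\psi_t$ in (N1) to be at most 1. For $j\in A$, let $\epsilon_j$ have three independent parts:

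- a uniform guess $\hat y^j$ of the configuration of $\mathrm{fa}(j)$, drawn from the product of the marginal supports of $p$;
- two uniform variables $W_j,V_j\in[0,1]$.

Let $f_j$ output the $j$-th coordinate of $\hat y^j$ if the parents match the guess and $W_j\le\psi_j(\hat y^j)$. Otherwise it outputs a new symbol $\bot$. Let $S_t=0$ if a parent equals $\bot$, and otherwise let $S_t=1$ with probability $\psi_t$.

The symbol $\bot$ propagates along directed paths in $A$, so $S=\mathbf 1$ excludes it. Hence $\Pr(X_A^*=y_A,S=\mathbf 1)$ is proportional to $p(y_A)$. On this event, $\hat y^j=y_{\mathrm{fa}(j)}$ for every $j\in A$.

For $j\in R$, let $f'_j$ use $V_j$ to sample from $K_j(\cdot\mid x_{\mathrm{pa}(j)},\hat y^j)$. For $j\in O$, put $f'_j=f_j$. Generate $B$ from the kernels in (N2). This produces $(p,q)$, and is a valid model when $I$ is closed.

Now suppose instead that the supports are disjoint. Each $j\in R\setminus I$ has a parent $i\in R$. Replace both $f_j$ and $f'_j$ by one function, which applies $f'_j$ if $x_i$ lies in the $q$-support of $X_i$, and applies $f_j$ otherwise.

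Pre-intervention values never lie in that support, whereas post-intervention values of selected subjects do almost surely. By induction in a topological order, neither $p$ nor $q$ changes. ∎

### A.2 Proofs of Lemma 2 and Theorem 1, Part 2

**Lemma 2.** Without blind pairs, $U[R]$ is the skeleton of $G[R]$. If a block were not a clique, it would contain an induced path on three vertices. A collider on that path gives a blind pair, and a non-collider gives a blind triple.

So each block is a clique, which we order topologically. If $h\to c_s$, then $h$ must be adjacent to $c_{s+1}$, since there is no blind triple. Acyclicity forces $h\to c_{s+1}$. ∎

**Step 1 takes polynomial time.** Order the variables topologically, with $A$ first. Condition (N2) says two things:

- under both $p$ and $q$, each $b\in B$ is independent of its other predecessors given its parents;
- for $b\in B\setminus I$, the two conditionals agree wherever both are defined.

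These are direct checks on the tables.

Condition (N1) is equivalent to the following two conditions.

- The support of $p_A$ contains every configuration whose restriction to each scope occurs in that support.
- On the support, $\log p_A$ lies in the span of the indicators of scope configurations.

Necessity is immediate. For sufficiency, exponentiate the coefficients, and give the value zero to scope configurations that do not occur.

To check the second condition, use (F5) to write $\log p_A=\sum_l e_l\log b_l$, with integer vectors $e_l$ and pairwise coprime integers $b_l>1$. The numbers $\log b_l$ are linearly independent over $\mathbb Q$, and the span is defined by rational equations. So $\log p_A$ lies in the span exactly when every $e_l$ does.

**Steps 2 and 3 decide (N3).** A scope meets at most one block. Thus (N1) gives $p(y_R\mid y_O)=\prod_Cp(y_C\mid y_O)$.

The kernels of a block $C$ involve only $x_C$, $y_C$ and $y_O$. Hence (N3) holds exactly when Step 2 succeeds and every block has kernels that map $p(\cdot\mid y_O)$ to $q(\cdot\mid y_O)$ on $C$.

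The parents of $c_s$ in $R$ are $c_1,\dots,c_{s-1}$, and its other parents have $x=y$. Given kernels, Lemma 2 shows that $\rho_s=\prod_{u\le s}K_{c_u}$ has the stated arguments, and it solves the linear program. Conversely, given a solution, set $K_{c_s}=\rho_s/\rho_{s-1}$, choosing any kernel where the denominator vanishes. The product of these kernels is $\rho_m$.

The programs have polynomial size, and Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 1, Part 1

**Full recall suffices.** Assume the Markov property and (N1). We read three kinds of d-separation from moralized ancestral subgraphs of the twin graph.

First, consider the ancestors of $X_b$, its predecessors, $S$ and $\zeta$, for $b\in B$. Among them $X_b$ has no children. Its parents are $X_{\mathrm{pa}(b)}$, possibly $\zeta$ (only if $b\in I$), and possibly $\epsilon_b$, which has no other child in this set. This yields the two conditions for (N2) listed in A.2.

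Second, no child of $\zeta$ is an ancestor of $X_O$ or $S$. Thus $q_O=p_O$.

Third, consider the ancestors of $X_A$, $S$ and $\zeta$. Any family that meets $X_C\cup X_C^*\cup\epsilon_C$ is contained in that set together with $X_{N(C)}$, $S$ and $\zeta$. So under $q$, $X_C$ is independent of the rest of $X_A$ given $X_{N(C)}$.

The last two facts give $q_A=p_O\prod_Cq(x_C\mid x_{N(C)})$. By full recall, the parents of $c_s$ include $N(C)$ and all earlier vertices of $C$. The kernels $q(x_{c_s}\mid x_{c_1},\dots,x_{c_{s-1}},x_{N(C)})$ therefore witness (N3), and Lemma 1 applies.

**Full recall is necessary.** Choose distinct $c\in C$ and $c'\in C\cup N(C)$ that are nonadjacent in $G$. Let $X_c,X_{c'}$ be uniform bits, independent under $p$ and equal with probability $3/4$ under $q$. Let all other variables be constant.

Condition (N1) holds. Condition (N3) fails: all parents of $c$ and $c'$ are constant, so their new values would be independent. It remains to verify the Markov property.

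Take a $U$-path from $c$ to $c'$ through $C$. Each of its edges is an edge of $G$, or comes from a common child in $R\cup S$. Hence the twin graph has a path

$$X_c\leftarrow\epsilon_c\to X_c^*\ \cdots\ X_{c'}$$

whose interior vertices lie in $X_R^*\cup S\cup\{\epsilon_c,\epsilon_{c'}\}$. If $c'\in C$, it ends with $X^*_{c'}\leftarrow\epsilon_{c'}\to X_{c'}$. Every interior vertex is either a conditioned collider in $S$ or an unobserved ancestor of $S$. So no set of observed variables blocks this path.

The distribution $p$ satisfies every independence. An independence can fail in $q$ only if $c$ and $c'$ are on opposite sides, and the path shows that no such independence is implied.

An invariance of $X_V$ given $X_Z$ can fail only if $c\in V$, or if $c'\in V$ and $c\in Z$. In the first case, $\zeta\to X_c$ is an edge because $I$ is closed. In the second, prefixing the path by $\zeta\to X_c$ gives an open path. Neither invariance is implied. ∎

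### A.4 Exact Hardness

Let $W$ be the vertex set of a blind pair or triple. Let $p_W,q_W$ be distributions on $W$, with $p_W$ a product distribution in the triple case. Define

$$\delta=\min_K\mathrm{TV}(q_W,Kp_W),$$

where $K$ ranges over kernel systems for $G[W]$, with kernels at $R\cap W$ and outputs in the alphabets of $q_W$.

Extend the two distributions to $(p,q)$ by making all other variables constant. If $I$ is not closed, rename the values of each $X_j$, $j\in R$, under $q$ so that they are disjoint from its values under $p$. This does not change $\delta$.

**Lemma 3 (Embedding).** If $\delta=0$, then $(p,q)\in\mathcal P(G,I)$. In every case, $\operatorname{dist}(p,q)\ge\delta$.

*Proof.* Condition (N1) holds because a blind pair lies in a scope, and because $p$ is a product in the triple case. Condition (N2) is trivial. If $\delta=0$, adding constant kernels gives (N3), and Lemma 1 applies.

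For the bound, let $(p',q')\in\mathcal P(G,I)$ with $q'_A=Kp'_A$. Extend $K$ arbitrarily to any new inputs. Kernels contract total variation, so

$$\mathrm{TV}(q_A,Kp_A)\le\mathrm{TV}(q,q')+\mathrm{TV}(p,p').$$

On the support of $q$, the variables outside $W$ are constant. Drop their kernel factors, each of which is at most 1, and substitute the constants into the remaining kernels. Move any output mass outside the alphabets of $q_W$ into those alphabets.

This gives a system $K'$ for $G[W]$ with $K'p_W\ge Kp_A$ on the support of $q$. Since $\mathrm{TV}(\mu,\nu)=1-\sum\min(\mu,\nu)$, it follows that $\mathrm{TV}(q_A,Kp_A)\ge\delta$. ∎

Below, $Q$ is an $m\times n$ probability matrix. When $\operatorname{rk}_+Q\le r$, we write $Q=\sum_{k=1}^r\lambda_k\alpha_k\beta_k^\top$, where $\lambda$ and all $\alpha_k,\beta_k$ are probability vectors.

**Lemma 4 (Blind triples).** Under $p_W$, let $X_h$ have the row marginal of $Q$, let $X_i$ be independent and uniform on $\mathbb Z_r$, and let $X_j$ be constant. Under $q_W$, let $(X_h,X_j)\sim Q$, with $X_i$ independent and uniform on $\mathbb Z_r$. Then $\delta=0$ if and only if $\operatorname{rk}_+Q\le r$. Moreover,

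$$\delta\ge\tfrac12\inf\{\|Q-Q'\|_1:\ Q'\ge0,\ \operatorname{rk}_+Q'\le r\}.$$

*Proof.* Suppose that $\operatorname{rk}_+Q\le r$.

- If $h\to i$, leave $X_h$ unchanged, and let $K_i$ draw $k$ with probability proportional to $\lambda_k\alpha_k(x_h)$.
- If $i\to h$, let $K_i$ draw $k\sim\lambda$.

In both cases $K_i$ outputs $x_i=y_i+k \bmod r$. Each child of $i$ recovers $k=x_i-y_i$. Then $K_j$ samples from $\beta_k$, and in the second case $K_h$ samples from $\alpha_k$. Since $y_i$ is uniform, $x_i$ is uniform and independent of $(k,x_h,x_j)$. This produces $q_W$.

Conversely, take any $K$ and fix $x_i$. The factor $K_j$ depends only on $(x_j,x_i,y_i)$, and no other factor involves $x_j$. Summing over $y_h$ expresses the slice $(Kp_W)(\cdot,x_i,\cdot)$ as a sum of $r$ nonnegative matrices of rank at most one, indexed by $y_i$. The corresponding slice of $q_W$ is $Q/r$. Both remaining claims follow by comparing the $r$ slices. ∎

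**Lemma 5 (Blind pairs).** Put $z=rn+2$. Under $p_W$, let the two variables be equal, taking each value $1,\dots,r$ with probability $1/z$, and the value $0$ otherwise. Let

$$q_W=\frac1z\begin{pmatrix}Q&0\\ r\mathbf 1^\top&1\end{pmatrix}.$$

Then $\delta=0$ if and only if $\operatorname{rk}_+Q\le r$.

*Proof.* Here $K$ is a pair of separate channels. Suppose that $\operatorname{rk}_+Q\le r$. On input $k\ge1$, let the channels sample from $(\lambda_k\alpha_k,\,1-\lambda_k)$ and $(\beta_k,\,0)$.

These inputs contribute $Q/z$ to the upper left block, nothing to the last column, and at most $r/z$ to each entry of the last row. The remainder of $q_W$ is a single nonnegative row of mass $1-r/z$. Input $0$ can supply it.

Conversely, if $\delta=0$, then $q_W$ is a sum of $r+1$ nonnegative rank-one matrices. One of them is positive in the lower right corner. The zeros in the last column force it to vanish on the first $m$ rows. Hence $\operatorname{rk}_+Q\le r$. ∎

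In (F1), we may normalize $Q$ and assume $1\le r\le\min(m,n)$. Lemmas 3–5 then prove $\exists\mathbb R$-hardness for every $(G,I)$ without perfect recall. For closed $I$, conditions (N1)–(N3) form an existential formula of polynomial size, which gives membership in $\exists\mathbb R$.

### A.5 Hardness of Approximation

**Lemma 6 (Gap for triples).** For some absolute $c>0$, it is NP-hard to distinguish $\delta=0$ from $\delta\ge c$ for a blind triple.

*Proof.* Take an instance of (F2) with $n$ vertices, $m$ edges and vertex cover number $\nu$. We use the construction of Jiang and Ravikumar (1993), and then make it robust.

*The matrix.* A 0/1 matrix $M$ has columns $v',v''$ for each vertex $v$, and columns $e_1,\dots,e_4$ for each edge $e$. Its rows are the indicators of these sets:

- $L_v=\{v',v''\}$ for each vertex;
- $L_e=\{e_1,e_2,e_3,e_4\}$ for each edge;
- $L_{e,s}=\{e_s,e_{s+1},z_s\}$ for $e=uv$ and $s$ modulo 4, where $(z_1,z_2,z_3,z_4)=(u',v',u'',v'')$.

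Every row and column has at most $\Delta=\Delta_0+4$ ones. The total number of ones is $w=2n+16m\le(2+8\Delta_0)n$.

*Upper bound.* Fix a minimum vertex cover. Use the sets $\{v'\},\{v''\}$ for a vertex in the cover, and $L_v$ for any other vertex. For $e=uv$ with $u$ in the cover, use $\{e_1,e_2\}$, $\{e_3,e_4\}$, $L_{e,2}$ and $L_{e,4}$. If only $v$ is in the cover, shift the indices by one. Every row is a disjoint union of these sets, so $\operatorname{rk}_+M\le n+4m+\nu$.

*Lower bound.* We show that covering the ones of $M$ by all-one rectangles requires at least $n+4m+\nu$ rectangles.

Assign a rectangle to $e$ if it contains a column $e_s$. All its rows then belong to $e$. Any other nonempty rectangle has its columns in a single $L_v$, and we assign it to $v$. Each vertex receives at least one rectangle, because of its row $L_v$. Each edge receives at least four, because no two cells $(L_{e,s},e_s)$ lie in a common all-one rectangle.

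Suppose that $e$ receives exactly four, say $J_s\ni(L_{e,s},e_s)$. They must cover the row $L_e$, and the columns of $J_s$ lie in $L_{e,s}$. So both $J_1,J_3$ or both $J_2,J_4$ contain the row $L_e$.

For these two indices $s$, the cell $(L_{e,s},z_s)$ is not in $J_s$, since $z_s\notin L_e$. It is in no other $J_{s'}$, since $z_s\notin L_{e,s'}$. It therefore lies in a vertex rectangle whose only column is $z_s$. Thus an endpoint of $e$ receives at least two rectangles.

The vertices with at least two rectangles, together with one endpoint of each edge with at least five, form a vertex cover. This proves the lower bound.

*Robustness.* Put $r=n+4m+k$ and $Q=M/w$. If $\nu\le k$, Lemma 4 gives $\delta=0$. If $\nu\ge k+\gamma n$, then any $r$ all-one rectangles miss at least $\gamma n\ge\gamma'w$ ones, where $\gamma'=\gamma/(2+8\Delta_0)$. This is because each missed entry could be covered by one more rectangle.

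In this second case, let $M'=\sum_{l\le r}\mu_l\alpha_l\beta_l^\top$, with $\mu_l\ge0$ and probability vectors $\alpha_l,\beta_l$. Write $\|M-M'\|_1=\xi w$. We may assume $\xi\le1$, so that $\sum_l\mu_l\le2w$.

Set $\theta=\gamma'/(8\Delta)$. Call $l$ *bad* if the rectangle $\{\alpha_l\ge\theta\}\times\{\beta_l\ge\theta\}$ contains a zero of $M$. The mass of $M'$ on the zeros of $M$ is at most $\xi w$, so $\sum_{l\text{ bad}}\mu_l\le\xi w/\theta^2$.

Any term puts mass at most $2\theta\Delta\mu_l$ on ones outside its own rectangle. Comparing $M$ and $M'$ on the ones missed by all good rectangles gives

$$\gamma'w-\xi w\le\xi w/\theta^2+4\theta\Delta w.$$

Hence $\xi\ge\gamma'/\big(2(1+\theta^{-2})\big)$. Lemma 4 turns this into an absolute lower bound on $\delta$. ∎

**Lemma 7 (Gap for pairs).** For every $\kappa\in(0,1)$, distinguishing $\delta=0$ from $\delta\ge1-\kappa$ for a blind pair is NP-hard under randomized polynomial-time reductions.

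*Proof.* We encode a game in $(p_W,q_W)$, and use random tags to prevent the channels from changing their questions.

*The game.* Take an instance of (F3). Two players receive a uniform ordered pair $(u,v)$ of equal or adjacent vertices. They answer with colors, and win when the colors agree if $u=v$ and differ otherwise.

In a no-instance, suppose that their colorings disagree on a fraction $\theta$ of the vertices. They then lose with probability at least $\theta/6+\frac56\max(\gamma_1-\theta,0)\ge\gamma_1/6$.

Fix a power of two $\pi\le\kappa/12$. By (F4), a constant number $T$ of repetitions reduces the value of no-instances to at most $\pi$. The repeated game has a question set $V$ of size $n$, and its question pairs form a $d$-regular bipartite graph $E$, with $d=6^T$. Taking disjoint copies of the original graph makes $n$ as large as needed.

Let $\Omega$ be the set of $T$-tuples of permutations of the three colors. In a yes-instance, applying a shared uniform $\sigma\in\Omega$ to a proper coloring produces a *uniform* winning answer pair for every question pair.

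*The tags.* Replace each question $u$ by the tagged questions $(u,i)$, $i\in[n]$. Let $\bar E$ contain all $dn^3$ pairs of tagged questions that lie over $E$. Form $H$ by keeping each pair independently with probability $\pi$. Put $\Lambda=\lceil24|\Omega|/\kappa\rceil$. With probability $1-o(1)$, the following hold.

- **(H1)** Every degree in $H$ lies between $\pi dn/2$ and $2\pi dn$.
- **(H2)** In a no-instance, any assignment of answers to the tagged questions on both sides wins on at most $2\pi^2|\bar E|$ pairs of $H$.
- **(H3)** Let $f,g$ be any partial maps on tagged questions, with every preimage of size at most $\Lambda$. Then at most $2\pi^2|\bar E|$ pairs $(x,y)\in H$ satisfy $(f(x),g(y))\in H\setminus\{(x,y)\}$.

Property (H1) follows from Chernoff's bound.

For (H2), fixing the two tags turns an assignment into a strategy for the game. So a fixed assignment wins on at most $\pi|\bar E|$ pairs of $\bar E$, and its expected count in $H$ is at most $\pi^2|\bar E|$. Hoeffding's inequality bounds the failure probability by $e^{-\Omega(n^3)}$. There are only $e^{O(n^2)}$ assignments.

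For (H3), fix $f,g$. Each counted event requires two distinct pairs to be kept, so the expected count is at most $\pi^2|\bar E|$. Changing one pair of $H$ changes the count by at most $\Lambda^2+1$. McDiarmid's inequality bounds the failure probability by $e^{-\Omega(n^3)}$. There are only $e^{O(n^2\log n)}$ choices of $f,g$.

By (H1), both counts are at most $4\pi|H|$. Also, each tagged question has marginal probability at most $4/n^2$ under the uniform distribution on $H$.

*The tables.* Draw $(x,y)$ uniformly from $H$.

- Under $p_W$, the variables are $(x,\sigma)$ and $(y,\sigma)$, with $\sigma$ independent and uniform on $\Omega$.
- Under $q_W$, they are $(x,a)$ and $(y,b)$, with $(a,b)$ a uniform winning answer pair.

Both tables can be computed in polynomial time without knowing a coloring. In a yes-instance, the permuted coloring gives $\delta=0$.

*No-instances.* Fix two channels, with outputs $(x',a)$ and $(y',b)$ and output law $q'$. Call $x'$ *heavy* if $\sum_x\Pr(x'\mid x,\sigma)>\Lambda$ for some $\sigma$. Define heavy $y'$ in the same way.

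Each side has at most $|\Omega|n^2/\Lambda$ heavy questions. So outcomes containing a heavy question have $q_W$-mass at most $8|\Omega|/\Lambda\le\kappa/3$. We bound the $q'$-mass of the rest of the support of $q_W$ in two cases.

If $(x',y')=(x,y)$, the answers must win on the input pair. Fixing $\sigma$ and the private randomness, (H2) bounds the probability of this event by $4\pi$.

Otherwise $(x',y')\in H\setminus\{(x,y)\}$, and neither output is heavy. Fix $\sigma$, and set the heavy columns of the matrix $\Pr(x'\mid x,\sigma)$ to zero. Its row sums are at most 1 and its column sums are at most $\Lambda$. By integrality of the bipartite $b$-matching polytope, it is a convex combination of partial maps as in (H3). The same holds on the other side. The probability of the event is bilinear in these two matrices, so (H3) bounds it by $4\pi$.

Therefore $\sum\min(q_W,q')\le\kappa/3+8\pi\le\kappa$, and so $\delta\ge1-\kappa$. ∎

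Lemmas 3, 6 and 7 complete part 3 of Theorem 1, with $\kappa_0=\min(c,1/2)$. ∎

### A.6 Proofs of Theorem 2 and the Corollaries

**Theorem 2.** Given Lemmas 3, 5 and 7, it remains to arrange positivity and faithfulness. In both pair constructions, the two variables are dependent under $p$ and under $q$, because neither support is a product set.

Delete letters of probability zero. For a table $P$ with marginals $P_1,P_2$ and a small rational $\tau>0$, define

$$P^\circ=(1-\tau)P+\tau P_1\otimes P_2.$$

This operation commutes with separate channels. It preserves marginals, so it is injective, and it preserves dependence. Replacing $(p,q)$ by $(p^\circ,q^\circ)$ thus preserves whether $\delta=0$, and changes $\delta$ by at most $2\tau$. Both tables are now positive on their own alphabets. We absorb the loss by applying Lemma 7 with $\kappa/2$ and taking $\tau\le\kappa/4$.

Next, split letters into copies using private randomness. Splitting is a local channel with a local left inverse, so it preserves $\delta$ and dependence. Let $\ell$ exceed all four alphabet sizes. First enlarge both alphabets of $q$ to $[\ell]$. Then enlarge those of $p$, giving the last copy on each side a share smaller than every entry of $q$.

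The letter $\ell$ now has smaller marginal and conditional probabilities under $p$ than under $q$, on both sides. So no independence or invariance holds, and the positive pair is faithful. ∎

**Corollary 1.** Every edge-free two-variable model is contained in $\mathcal P(G_2,\{1,2\})$: merge its selection variables and enlarge its target. So no link is forced exactly when the pair belongs to this set.

Every pair is generated by $1\to2$ with both variables targeted. The tables of Theorem 2 are faithful to that twin graph, since it implies no independence or invariance. This proves the first claim.

With $O(\ell^2)$ samples, both empirical tables are within $1/10$ in total variation with probability at least $2/3$. On this event, $\operatorname{dist}$ changes by at most $1/5$, so the threshold $1/4$ separates the two cases. An efficient test could be run on samples drawn from the tables of Theorem 2, which would give NP ⊆ BPP. ∎

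**Corollary 2.** Put $b=\lceil\log_2\ell\rceil$. Replace each variable of Theorem 2 by a complete DAG on $2b$ binary variables. Target all of them, and add one selection variable that has all of them as parents.

Under $p$, the first $b$ variables of each group encode the letter, and the others are zero. Under $q$, the last $b$ encode the letter, and the others are zero. The last $b$ variables have the first $b$ as parents, so by the chain rule their kernels can implement any channel. By Lemma 1, exact fits are preserved.

Conversely, treating each group as one variable turns any model for this graph into a model for $G_2$. So the distance does not decrease. Finally, $D=4b$, and hence $2^{O(D)}$ is polynomial in $\ell$. ∎

## B Related Work

**Selection and interventions.** The model and its Markov property are due to Dai et al. (2025). Luo et al. (2025) and Hou et al. (2026) study interventional equivalence with selection and latent variables. Carey et al. (2025) study which such structures can be distinguished. Our question is the complexity of membership in the pre-treatment model.

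**Constraints beyond independence.** Evans (2023) characterizes the latent-variable graphs whose models are defined by conditional independences. Part 1 of Theorem 1 is an analogue for twin models. Bellot (2026) asks when causal bounds are given by linear programs. Pitowsky (1991) proved NP-hardness of membership in correlation polytopes. Our check of (N1) follows the description of factorizing distributions by Geiger et al. (2006).

**Couplings and recall.** The kernels in Definition 1 have the form of the $G$-causal couplings of Cheridito and Eckstein (2023). Lemma 1 shows that pre-treatment selection realizes all of them. For a single variable, the linear program in §4 is the garbling condition of Blackwell (1953). In general, it uses the sequence form for games with perfect recall (Koller and Megiddo, 1992; von Stengel, 1996).

**Simulation without communication.** For a blind pair, the problem is to simulate one joint distribution from a single sample of another by local channels. The closest earlier result is that of Chen et al. (2023), who proved the exact problem NP-hard. Lemmas 5 and 7 strengthen this to $\exists\mathbb R$-completeness and, under randomized reductions, to the optimal gap. Ghazi et al. (2016) study the different problem with unlimited samples.

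**Sources of the reductions.** The matrix in Lemma 6 comes from Jiang and Ravikumar (1993). Feige et al. (2002) used the zero-knowledge property of the coloring game for hardness of approximation. The random tags adapt an idea of Makarychev et al. (2014) for quadratic assignment.

## References

- Arora, Lund, Motwani, Sudan and Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM*.
- Bach, Driscoll and Shallit (1993). Factor refinement. *J. Algorithms*.
- Bellot (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.
- Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Carey, Ansanelli, Wolfe and Evans (2025). Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.
- Chen, Lin, Lin, Wei and Yao (2023). The generations of classical correlations via quantum schemes. arXiv:2304.12690.
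- Cheridito and Eckstein (2023). Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085.
- Dai, Ng, Sun, Tang, Luo, Dong, Spirtes and Zhang (2025). When selection meets intervention: Additional complexities in causal discovery. *ICLR*. arXiv:2503.07302.
- Evans (2023). Latent-free equivalent mDAGs. *Algebraic Statistics*.
- Feige, Halldórsson, Kortsarz and Srinivasan (2002). Approximating the domatic number. *SIAM J. Comput.*
- Geiger, Meek and Sturmfels (2006). On the toric algebra of graphical models. *Ann. Statist.*
- Ghazi, Kamath and Sudan (2016). Decidability of non-interactive simulation of joint distributions. arXiv:1607.04322.
- Hou, Park and Li (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.
- Jiang and Ravikumar (1993). Minimal NFA problems are hard. *SIAM J. Comput.*
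- Koller and Megiddo (1992). The complexity of two-person zero-sum games in extensive form. *Games Econ. Behav.*
- Luo, Li, Chen, Dai and Zhang (2025). Characterization and learning of causal graphs with latent confounders and post-treatment selection from interventional data. arXiv:2509.25800.
- Makarychev, Manokaran and Sviridenko (2014). Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm. *ACM Trans. Algorithms*.
- Papadimitriou and Yannakakis (1991). Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*
- Pitowsky (1991). Correlation polytopes: Their geometry and complexity. *Math. Program.*
- Raz (1998). A parallel repetition theorem. *SIAM J. Comput.*
- Shitov (2016). A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068.
- von Stengel (1996). Efficient computation of behavior strategies. *Games Econ. Behav.*
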